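# Finite Rank Hazard Functions along a Single Functional Index with Gaussian Error are Quadratic

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when the hazard function given a projection $u=\langle z,\theta\rangle$ of a functional covariate can be a finite sum $\sum_j a_j(t)b_j(u)$, as in the models of Cox and Aalen with unspecified links. If the projection carries a Gaussian error, we prove that such a hazard is a polynomial of degree at most two in $u$. This covers a wrong index in a single-index model with Gaussian covariate. In that case, if the cumulative hazard is at distance $D>0$ from the quadratics, every model with $r$ terms misses the survival function by at least $\exp(-Kr/D^2)$. The order of the exponent is optimal in $r$ and in $D$ separately. For an infinite dimensional Gaussian covariate, with no single-index assumption, the number of terms is bounded over all indices exactly when the covariate of the survivors remains Gaussian. For such covariates, conditionally independent censoring and positive square integrable hazards, we also determine when the observable hazards are proportional along all indices.

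*Keywords:* Censored data; Conditional hazard function; Entire function; Functional variable; Proportional hazards; Single functional index

*2020 Mathematics Subject Classification:* Primary: 62N02, Secondary: 62E10, 62R10, 30D20

## 1. Introduction

Hazard regression is mostly done with models that separate time from the covariate. For a real covariate $u$ they have the form
$$h(t,u)=\sum_{j=1}^r a_j(t)\,b_j(u).\tag{1}$$
Proportional hazards correspond to $r=1$, and Aalen's additive model has $r=2$. Every finite basis expansion in one of the two variables also has this form.

When the covariate is a curve $Z$, the variable $u$ is a projection $\langle Z,\theta\rangle$. Bouchentouf, Hamel, Rabhi and Soltani [3] estimate the hazard given this projection as a nonparametric function of two variables. They do so uniformly in $\theta$, because the index is unknown. Their target is thus a whole family of hazard functions, most of which belong to a wrong index. This raises a question: could a model (1) describe these hazards, if $r$, the $a_j$ and the $b_j$ are allowed to change with $\theta$?

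For a single-index model with Gaussian covariate, we show that this happens only when the hazard is quadratic in the index. A representation (1) along one wrong index, on an arbitrarily small rectangle, already forces the hazard along that index to be quadratic during the corresponding times. We then find how close a non-quadratic hazard can come to (1). The gap is always positive, but it can be exponentially small.

The paper is arranged as follows. Section 2 reviews earlier work and introduces the models. Section 3 treats one index, for non-censored data (3.1) and censored data (3.2). Section 4 drops the single-index assumption and treats all indices at once, in the same two cases. Technical lemmas are proved in Section 5.

## 2. Setting the Problem

### 2.1 *Bibliographic context*

The effect of an imperfect covariate on a hazard model has usually been studied by fixing a model and computing its image. Prentice [15] showed that measurement error in Cox's model gives a relative risk that in general depends on time. Hougaard [8] showed that proportional hazards survive a positive stable frailty, so some assumption on the error is needed to exclude them. The better behaviour of the additive model is discussed by Aalen [1] and by Martinussen and Vansteelandt [13].

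Woodbury and Manton [16] and Yashin *et al.* [17] showed that a quadratic hazard keeps Gaussian covariates Gaussian among survivors. That model therefore stays quadratic when covariates are integrated out. Our characterizations are converses of this fact, and we have not found them in the literature. They assume no form for the hazard before the error is introduced, and they allow arbitrary links and any number of terms.

The nearest statement we know is Filipović's theorem [6] that, under a non-degeneracy condition, polynomial term structures of interest rates have degree at most two. There the polynomial form is assumed. Liu [12] studies a different notion of rank for hazard models, and tests for it.

The use of Hadamard's factorization to force a quadratic exponent goes back to Cramér [4]. The scale $(\log(1/\varepsilon))^{-1/2}$ found below is also that of Sapogov's stability theorem for Cramér's result; see Linnik and Ostrovskii [11]. Michelen and Sahasrabudhe [14] and Eremenko and Fryntov [5] deduce approximate normality from a large zero-free region, and Lemma 3.7 is an elementary instance of their principle. In our problem no zero-free region is given. The main step is to show that a representation (1) prevents zeros from moving with time.

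### 2.2 *Conditional hazard along a functional index*

Let $Z$ take values in a separable Hilbert space $\mathcal H$, let $X$ be a lifetime, and fix $\tau>0$. We assume:

**(H1)** $X>0$ has a continuous distribution function, and $\mathbb P(X>\tau)>0$.

For $\theta\in\mathcal H$ put $U=U_\theta=\langle Z,\theta\rangle$ and
$$S_\theta(t,u)=\mathbb P(X>t\mid U=u),\qquad \Lambda_\theta=-\log S_\theta .$$
The hazard, when it exists, is $h_\theta=\partial_t\Lambda_\theta$. The function $h(\theta,t,z)$ of [3] is $h_\theta(t,\langle z,\theta\rangle)$.

A function $k(t,u)$ has *rank* $r$ on $J\times I$ if the functions $k(t,\cdot)$, $t\in J$, span a space of dimension $r$ on $I$. Functions equal almost everywhere are identified. If $h_\theta$ has rank at most $r$ on $[t_0,t^*]\times I$, then so does $\Lambda_\theta(t,u)-\Lambda_\theta(t_0,u)$, by integration. We therefore work mainly with $\Lambda_\theta$. *Quadratic* always means a polynomial of degree at most two.

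### 2.3 *Indices with Gaussian error in the case of non-censored data*

Let $N$ be a standard normal variable, $\gamma$ its density, and $V$ a real random variable. We consider the two usual forms of error.

**(H2)** $V=U+N$, where $N$ is independent of $U$, and $X$ is independent of $U$ given $V$.

**(H2′)** $U=V+N$, where $N$ is independent of $(V,X)$.

*Example 1 (wrong index).* Let $Z$ be centred Gaussian, and let $X$ depend on $Z$ only through $U_{\theta_0}$. Call $\theta$ a *wrong index* if the correlation $\rho$ of $U_\theta$ and $U_{\theta_0}$ satisfies $0<|\rho|<1$. Regress $U_{\theta_0}$ on $U_\theta$ and rescale both indices, which changes neither ranks nor degrees. Then (H2) holds with $V=U_{\theta_0}$, and $U$ is normal with variance $\rho^2/(1-\rho^2)$.

*Example 2 (noisy curves).* Let $Z=Z'+Z''$, where $Z''$ is centred Gaussian and independent of $(Z',X)$. The law of $(Z',X)$ is arbitrary. After rescaling, (H2′) holds for every $\theta$ with $\operatorname{Var}\langle Z'',\theta\rangle>0$.

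Put $G_t(y)=\mathbb P(X>t\mid V=y)$. Let $\mu$ be Lebesgue measure under (H2), and the law of $V$ under (H2′). In both cases we use the version
$$S_\theta(t,u)=\frac{F_t(u)}{F_0(u)},\qquad F_t(\zeta)=\int G_t(y)\,\gamma(\zeta-y)\,\mu(dy),\quad \zeta\in\mathbb C.\tag{2}$$
Under (H2) we have $F_0\equiv1$. The arguments of Section 3 use only the joint law of $(X,U,V)$, so they apply to any real variable $U$.

**Lemma 2.1.** *Assume (H1), and (H2) or (H2′). For $t\in[0,\tau]$ the function $F_t$ is entire, and $F_t(\zeta)$ is jointly continuous in $(t,\zeta)$. For $\zeta\in\mathbb C$ and $u\in\mathbb R$,*
$$|F_t(\zeta)|\le e^{(\operatorname{Im}\zeta)^2/2},\qquad 0<F_t(0)^2e^{-u^2}\le F_t(u)\le1.\tag{3}$$

### 2.4 *The censored case*

With a censoring time $C\in(0,\infty]$, one observes $T=\min(X,C)$ and $\Delta=1_{X\le C}$. The censored estimator of [3] is the kernel version of
$$\lambda_\theta(t,u)=\frac{\varphi_\theta(t,u)}{\mathbb P(T>t\mid U=u)},\tag{4}$$
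where $\varphi_\theta$ is the conditional density of $T$ on $\{\Delta=1\}$. We call $\lambda_\theta$ the *observable hazard*, and define $\lambda^0_\theta$ in the same way with $\{\Delta=0\}$.

If $X$ and $C$ are independent given $U$, then $\lambda_\theta=h_\theta$. Independence given $Z$ does not guarantee this equality.

## 3. Finite Rank along One Index

### 3.1 *Case of non-censored data*

Let $J=[t_0,t^*]\subset[0,\tau]$, and let $I$ be a non-empty open interval.

**Theorem 3.1.** *Assume (H1), and (H2) or (H2′). Suppose that one of the following holds:*

*(a) $\Lambda_\theta(t,u)-\Lambda_\theta(t_0,u)$ has finite rank on $J\times I$;*

*(b) $X$ has a conditional density given $V$, and $\log h_\theta$ is bounded and has finite rank on $J\times I$.*

*Then $\Lambda_\theta(t,\cdot)-\Lambda_\theta(t_0,\cdot)$ is quadratic on $\mathbb R$ for every $t\in J$.*

Thus the rank in (a) is either infinite or at most three. Case (b) covers Cox models with time-varying coefficients. For instance, $h_\theta=\exp(\alpha(t)+\beta(t)u)$ with bounded $\alpha,\beta$ forces $\beta=0$ almost everywhere.

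*Proof.* In case (a), choose times $t_1,\dots,t_r\in J$ at which the functions form a basis. Differentiating in $u$ gives
$$\frac{F_t'}{F_t}-\frac{F_{t_0}'}{F_{t_0}}=\sum_{j=1}^r a_j(t)\left(\frac{F_{t_j}'}{F_{t_j}}-\frac{F_{t_0}'}{F_{t_0}}\right)$$
on $I$, and hence as an identity between meromorphic functions on $\mathbb C$. Every zero of $F_t$ is a pole of $F_t'/F_t$. It is therefore a zero of the fixed entire function $F_{t_0}F_{t_1}\cdots F_{t_r}$. Both cases now follow from the next two lemmas. ∎

**Lemma 3.2.** *Under the hypotheses of Lemma 2.1, suppose that one closed discrete subset of $\mathbb C$ contains the zeros of all the $F_t$, $t\in J$. Then the conclusion of Theorem 3.1 holds.*

**Lemma 3.3.** *Such a set exists in case (b) of Theorem 3.1.*

The conclusion passes back to the true index.

**Corollary 3.4.** *Under (H1) and (H2), suppose that $\Lambda_\theta$ has finite rank on $[0,\tau]\times I$. Then $-\log G_t$ is almost everywhere equal to a quadratic, for every $t\le\tau$. If moreover $G_\tau$ is bounded away from zero, then $\min(X,\tau)$ is independent of $V$.*

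*Proof.* By Theorem 3.1,
$$\int e^{uy}G_t(y)\gamma(y)\,dy=e^{u^2/2}F_t(u)$$
is the exponential of a quadratic. Hence $G_t\gamma$ is a multiple of a normal density. For the last assertion, a bounded quadratic is constant. ∎

In Example 1, a bounded true hazard that depends on the covariate during $[0,\tau]$ therefore gives infinite rank along every wrong index.

We turn to approximate representations, under a further hypothesis.

**(H3)** $U$ is centred normal with variance $\sigma^2>0$, and $S_\theta(\tau,0)\ge m>0$.

The distance to the models with $r$ terms is
$$d_r=\inf\ \sup_{t\le\tau}\ \mathbb E\Big|S_\theta(t,U)-\exp\Big(-\sum_{j=1}^r a_j(t)b_j(U)\Big)\Big|,$$
where the infimum runs over bounded functions $a_j$ and real measurable functions $b_j$. The distance to the quadratic model is
$$D=\sup_{t\le\tau}\ \inf_{q\text{ quadratic}}\big(\mathbb E|\Lambda_\theta(t,U)-q(U)|^2\big)^{1/2}.$$

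**Theorem 3.5.** *Assume (H1), (H2), (H3) and $D>0$. There is a constant $K$, depending only on $m$ and $\sigma$, such that*
$$d_r\ge\exp\left(-\frac{Kr}{D^2}\right)\qquad\text{for all }r\ge1.\tag{5}$$

*Proof.* We use Lemmas 3.6 and 3.7 below with $R=\max(1,2K_2/D)$. If $d_r<\exp(-K_1rR^2)$, they give $D\le K_2/R\le D/2$, which is impossible.

By (3), $0\le\Lambda_\theta(t,u)\le u^2+2\log(1/m)$. Thus $D$ is bounded in terms of $m$ and $\sigma$, and so is $RD$. This gives (5). ∎

**Lemma 3.6.** *Under (H1), (H2) and (H3), there is $K_1=K_1(m,\sigma)$ with the following property. If $R\ge1$ and $d_r<\exp(-K_1rR^2)$, then no $F_t$ with $t\le\tau$ has a zero in $|\zeta|\le R$.*

**Lemma 3.7.** *Under the same hypotheses, if $R\ge1$ and no $F_t$ with $t\le\tau$ has a zero in $|\zeta|\le R$, then $D\le K_2/R$, where $K_2=K_2(m,\sigma)$.*

The order of the exponent in (5) cannot be improved in $r$ for a fixed law, nor in $D$ for fixed $r$.

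**Theorem 3.8.** *Let $\tau=1$ and fix $\sigma>0$. There are $m,c,K>0$ such that the following laws exist, all satisfying (H1), (H2) and (H3).*

*(i) A law with $D>0$ and $d_r\le2^{-r}$ for all $r$.*

*(ii) For every large $R$, a law with $c/R\le D\le K/R$ and $d_1\le e^{-cR^2}$. Moreover, the distribution of $(U,\min(X,1))$ is within $e^{-cR^2}$ in total variation of one with exactly proportional hazards.*

*Proof.* It suffices to specify $G_t$ for $t\le1$, and to put $G_t=G_1e^{1-t}$ afterwards.

(i) Take $G_t(y)=1-\frac t2 1_{y>0}$. With $\Psi$ the normal distribution function,
$$\Lambda_\theta(t,u)=\sum_{k\ge1}\frac{(t\Psi(u)/2)^k}{k}.$$
For $t=1$ this is bounded and non-constant, so $D>0$. Keeping $r$ terms leaves an error of at most $2^{-r}$.

(ii) Take the law given by Lemma 3.9 below. Compare it with the law whose hazard given $U=u$ is $b(u)$ for $|u|\le R/4$ and $1$ otherwise. Integrating (6) in $t$ gives
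$$|S_\theta(t,u)-e^{-tb(u)}|\le KRe^{-R^2/32}\qquad(t\le1,\ |u|\le R/4).$$
Also $\mathbb P(|U|>R/4)\le2e^{-R^2/(32\sigma^2)}$. Together with (6), these estimates give the bounds on $d_1$ and on the total variation. They also give $S_\theta(1,0)\ge e^{-b_0}/2$ for large $R$.

On $[-1,1]$, the function $\Lambda_\theta(1,\cdot)$ differs from $b$ by $O(Re^{-R^2/32})$. The $L^2[-1,1]$ distance from $b$ to the quadratics is a constant multiple of $1/R$. Hence $D\ge c/R$. Finally, (5) gives $D\le K/R$. ∎

**Lemma 3.9.** *There are absolute constants $b_0,K>0$ with the following property. For large $R$ put*
$$b(u)=b_0+\frac{u^2}{8}+\frac{u^3}{24R}.$$
*There is a conditional density of $X$ given $V$, with $G_1>0$, for which the density $f_\theta$ of $X$ given $U$ under (H2) satisfies*
$$|f_\theta(t,u)-b(u)e^{-tb(u)}|\le KRe^{-R^2/32}\qquad(0\le t\le1,\ |u|\le R/4).\tag{6}$$

**Remark 3.10.** By (5), approximation to accuracy $n^{-a}$ requires at least $(aD^2/K)\log n$ terms. In the other direction, take $R$ to be a large multiple of $\sqrt{\log n}$ in Theorem 3.8(ii). Then $D$ is of order $(\log n)^{-1/2}$, yet the law of $n$ independent copies of $(U,\min(X,1))$ is within $o(1)$ in total variation of that of a proportional hazards sample. We do not claim that (5) is sharp when $r$ and $1/D$ grow together, or that it holds under (H2′).

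### 3.2 *Case of censored data*

When $X$ and $C$ are independent given $U$, Section 3.1 applies directly to the observable hazard. Without that independence, there is a constraint on the two observable hazards together.

**Corollary 3.11.** *Assume (H1), and (H2) or (H2′), with $T$ in place of $X$. Let $T$ have a conditional density given $V$. If $\lambda_\theta$ and $\lambda_\theta^0$ both have finite rank on $J\times I$, then $\lambda_\theta(t,\cdot)+\lambda^0_\theta(t,\cdot)$ is quadratic for almost every $t\in J$. In particular, the models*
$$\lambda_\theta=a_1(t)e^{\beta_1u},\qquad \lambda^0_\theta=a_0(t)e^{\beta_0u},\qquad a_0,a_1>0,$$
*can hold together only if $\beta_0=\beta_1=0$.*

*Proof.* The sum is the hazard of $T$ given $U$, and it has finite rank. Apply Theorem 3.1 to $T$. For the last assertion, differentiate the sum four times in $u$. ∎

The error hypothesis holds in Example 1 when $X$ and $C$ are independent given $Z$ and share the index $\theta_0$, as they do in [3].

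## 4. Finite Rank along All Indices

We now assume no single-index structure and no measurement error. They are replaced by one hypothesis.

**(A1)** $Z$ is centred Gaussian, and its covariance operator has infinite rank.

In this section an *index* is any $\theta$ with $\operatorname{Var}U_\theta>0$. Let $\mathcal G$ be the closure of $\{U_\theta:\theta\in\mathcal H\}$ in $L^2$, and let $L^2(Z)$ be the space of square integrable functions of $Z$. For $Y\in L^2(Z)$, a unit vector $\xi\in\mathcal G$ and $0<s<1$, put
$$Y_\xi(y)=\mathbb E(Y\mid\xi=y),\qquad P_sY_\xi(x)=\mathbb E\,Y_\xi(x+\sqrt s\,N).$$

We use two standard facts (Janson [9], Chapters 3 and 4). The variables $e^\eta$, $\eta\in\mathcal G$, span a dense subspace of $L^2(Z)$. For $0<\rho<1$, the map $g\mapsto P_{1-\rho^2}g(\rho\,\cdot)$ multiplies the $k$th Hermite coefficient by $\rho^k$, so it is an injective contraction of $L^2(\gamma)$.

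### 4.1 *Non-censored data*

**Theorem 4.1.** *Under (A1) and (H1), the following are equivalent.*

*(i) There is $r$ such that, for every index $\theta$, $\Lambda_\theta$ is finite and has rank at most $r$ on $[0,\tau]\times\mathbb R$.*

*(ii) For every $t\le\tau$, the law of $Z$ given $X>t$ is Gaussian.*

*(iii) For every index $\theta$ and every $t\le\tau$, $\Lambda_\theta(t,\cdot)$ is quadratic.*

A Gaussian measure that is absolutely continuous with respect to another has as log-density a measurable polynomial of degree at most two (Bogachev [2], Sections 2.7 and 6.4). So (ii) implies that $-\log\mathbb P(X>t\mid Z)$ is such a polynomial. This is the quadratic model of [16], with a covariate fixed in time.

*Proof.* Assume (i), and fix a unit vector $\xi\in\mathcal G$. Apply Lemma 4.2 below with $\rho=1/\sqrt2$ and $Y=\mathbb P(X>t\mid Z)$. For every $t\le\tau$ we obtain, in $L^2(\gamma)$,
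$$S_{\theta_n}(t,u)\longrightarrow F_t(u)=\int G_t(y)\gamma(u-y)\,dy,\qquad G_t(y)=\mathbb P(X>t\mid\sqrt2\,\xi=y).$$
The limit is the survival function (2) of a model satisfying (H2). Indeed, take $V=\sqrt2\,\xi$ and $U=(\xi+N')/\sqrt2$, where $N'$ is standard normal and independent of $(X,Z)$.

Since $F_t>0$, the logarithms converge in measure. Given any $r+1$ times, the corresponding functions $\Lambda_{\theta_n}(t,\cdot)$ satisfy a linear relation whose coefficient vector has norm one. Along a subsequence these vectors converge, so the limits also satisfy a non-trivial relation. Hence $-\log F_t(u)$ has rank at most $r$.

By Corollary 3.4, $-\log G_t$ is quadratic. The density of $\xi$ given $X>t$ is proportional to $G_t(\sqrt2\,y)\gamma(y)$, and is therefore normal. As $\xi$ is arbitrary, (ii) holds.

Under (ii), $S_\theta(t,\cdot)$ equals $\mathbb P(X>t)$ times a ratio of two normal densities, which gives (iii). Finally, (iii) gives (i) with $r=3$. ∎

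**Lemma 4.2.** *Assume (A1). For a unit vector $\xi\in\mathcal G$ and $0<\rho<1$, there are indices $\theta_n$ with $\operatorname{Var}U_{\theta_n}=1$ such that, for every $Y\in L^2(Z)$,*
$$\mathbb E(Y\mid U_{\theta_n}=u)\longrightarrow P_{1-\rho^2}Y_\xi(\rho u)\quad\text{in }L^2(\gamma).\tag{7}$$

Theorem 4.1 fails in every finite dimension, even for $r=1$.

**Proposition 4.3.** *Let $Z$ be standard normal in $\mathbb R^d$, and let $k$ be a smooth even function supported in $[-1,1]$. For small $\varepsilon>0$ there is a lifetime such that $h_\theta(t,u)=1+\varepsilon k(u)$ for all $t\le\tau$ and all unit vectors $\theta$.*

### 4.2 *Censored data*

Put $w_t=\mathbb P(T>t\mid Z)$, so that $w_0=1$. We assume:

**(A2)** $X$ and $C$ are independent given $Z$, and $w_\tau>0$ almost surely.

**(A3)** $X$ has a conditional hazard $g_t$ given $Z$, continuous in $t\in[0,\tau]$. For each such $t$, $g_t>0$ almost surely and $\mathbb Eg_t^2<\infty$.

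The observable hazard (4) then has the version
$$\lambda_\theta(t,u)=\frac{\mathbb E(g_tw_t\mid U_\theta=u)}{\mathbb E(w_t\mid U_\theta=u)}.\tag{8}$$

**Theorem 4.4.** *Under (A1)–(A3), the function (8) has rank one on $[0,\tau]\times\mathbb R$ for every index $\theta$ if and only if both of the following hold:*

*(i) $g_t=a(t)g_0$ almost surely for each $t\le\tau$, with $a$ deterministic;*

*(ii) $g_0$ is constant, or $\min(T,\tau)$ is independent of $Z$.*

*In particular, without censoring, the hazards are proportional along all indices only if $\min(X,\tau)$ is independent of $Z$.*

*Proof.* The second alternative in (ii) says that every $w_t$, $t\le\tau$, is constant, apart from a possible censoring atom at $\tau$. To cover that atom, we regard $\min(T,\tau)$ as also recording whether $T>\tau$. Under (i) and (ii), formula (8) equals $a(t)\mathbb E(g_0\mid U_\theta=u)$, which has rank one.

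Conversely, fix $t$ and a unit vector $\xi\in\mathcal G$. For $0<s<1$ and $x\in\mathbb R$ put
$$B=P_s(g_0)_\xi(x),\qquad W=P_s(w_t)_\xi(x),\qquad \Phi=P_s(g_tw_t)_\xi(x).$$
These functions are positive, analytic in $x$, and solve $\partial_s=\frac12\partial_x^2$.

Apply Lemma 4.2, with $\rho^2=1-s$, to the numerator and denominator of (8) at times $0$ and $t$. Linear dependence passes to the limit as before. Hence $\Phi=\alpha(s)BW$, where $\alpha$ is positive and smooth. Substitution in the heat equation gives $\alpha'BW=\alpha\,\partial_xB\,\partial_xW$, that is,
$$\partial_x\log B\cdot\partial_x\log W=\alpha'(s)/\alpha(s).$$

Fix $s$. We have $W\le1$ and $|\log B|\le K(1+x^2)$ for some $K$. Here the upper bound on $B$ follows from the Cauchy–Schwarz inequality in $L^2(\gamma)$, and the lower bound from restricting the convolution to a bounded interval. By Lemma 4.5 below, $B$ or $W$ is constant in $x$. By injectivity, $\mathbb E(g_0\mid\xi)$ or $\mathbb E(w_t\mid\xi)$ is constant. Since $\xi$ is arbitrary,
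$$\operatorname{Cov}(g_0,e^\eta)\operatorname{Cov}(w_t,e^\eta)=0\qquad\text{for all }\eta\in\mathcal G.$$

Suppose that neither $g_0$ nor $w_t$ is constant. Then the first factor is non-zero at some $\eta_1$, and the second at some $\eta_2$. Both factors are analytic on a line through $\eta_1$ and $\eta_2$, so their product cannot vanish identically on it. This contradiction proves (ii).

In either case of (ii), $BW=P_s(g_0w_t)_\xi$. Injectivity gives
$$\mathbb E(g_tw_t\mid\xi)=\alpha(s)\,\mathbb E(g_0w_t\mid\xi).$$
Taking expectations shows that $\alpha(s)$ equals $a(t)=\mathbb E(g_tw_t)/\mathbb E(g_0w_t)$, whatever $\xi$ is. Thus $(g_t-a(t)g_0)w_t$ is orthogonal to every $e^\eta$ and vanishes. Since $w_t>0$, (i) follows. ∎

**Lemma 4.5.** *Let $B,W$ be positive real analytic functions on $\mathbb R$, with $W\le1$ and $|\log B(x)|\le K(1+x^2)$. If $(\log B)'(\log W)'$ is constant, then $B$ or $W$ is constant.*

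**Remark 4.6.** The second alternative in (ii) does occur. Let $X$ and $C$ have hazards $g(U_{\theta_0})$ and $1-g(U_{\theta_0})$, where $0<g<1$ is continuous and non-constant. Then $w_t=e^{-t}$, so the observable hazards are proportional along every index. By Corollary 3.4, the actual hazard $h_\theta$ has infinite rank along every wrong index. In this example the proportionality along wrong indices is produced by the censoring.

## 5. Proofs of Technical Lemmas

We write $\Lambda_t=\Lambda_\theta(t,\cdot)$. Constants $K$ may change from line to line.

**Proof of Lemma 2.1.** We have $|\gamma(x+iv)|=e^{v^2/2}\gamma(x)$, and $\sup_{|\zeta|\le R}|\gamma(\zeta-y)|$ is $\mu$-integrable for every $R$. Thus $F_t$ is entire. Since $F_t\le1$ on $\mathbb R$, the first bound in (3) follows.

The measure $\mu$ is equivalent to the law of $V$. By (H1), $F_t>0$ on $\mathbb R$, and for each fixed $t$ we have $\mathbb P(X=t\mid V=y)=0$ for $\mu$-almost every $y$. Dominated convergence gives joint continuity.

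Finally, $\gamma(y)^2e^{-u^2}=\gamma(y-u)\gamma(y+u)$. The Cauchy–Schwarz inequality gives
$$F_t(0)^2e^{-u^2}\le F_t(u)F_t(-u)\le F_t(u).\qquad∎$$

**Proof of Lemma 3.2.** Around a point of the discrete set, take a closed disc containing no other point of the set. No $F_t$ vanishes on its boundary. By the argument principle, the multiplicity of the centre as a zero of $F_t$ is continuous in $t$, and hence constant.

So $F_t$ and $F_{t_0}$ have the same zeros with the same multiplicities. By (3), both have order at most two. Hadamard's factorization theorem gives $F_t/F_{t_0}=e^{Q_t}$, with $Q_t$ a polynomial of degree at most two. Now use (2). ∎

**Proof of Lemma 3.3.** Let $f(t\mid y)$ be the density of $X$ given $V=y$, and put
$$f_t(\zeta)=\int f(t\mid y)\gamma(\zeta-y)\,\mu(dy).$$
By Fubini's theorem, $f_t$ is entire for almost every $t$, and $F_t=F_{t_0}-\int_{t_0}^tf_s\,ds$. We discard the exceptional times. Then $h_\theta(t,\cdot)=f_t/F_t$.

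Choose times $t_1,\dots,t_r$ such that the functions $\log(f_{t_j}/F_{t_j})$ form a basis. On $I$,
$$f_t=F_t\exp\Big(\sum_{j=1}^ra_j(t)\log\frac{f_{t_j}}{F_{t_j}}\Big).\tag{9}$$
The $a_j$ are bounded because $\log h_\theta$ is bounded.

Let $\mathcal D$ be the zero set of $F_{t_0}\prod_jf_{t_j}F_{t_j}$, which is closed and discrete. Join a point $\zeta\notin\mathcal D$ to $I$ by an arc avoiding $\mathcal D$, and continue the logarithms along it. Identity (9) persists, so $|\partial_tF_t(\zeta)|\le K(\zeta)|F_t(\zeta)|$ for almost every $t\in J$. If $F_t(\zeta)$ vanished at some $t\in J$, Gronwall's inequality would give $F_{t_0}(\zeta)=0$. This is excluded by $\zeta\notin\mathcal D$. ∎

**Proof of Lemma 3.6.** In this proof, $A$ denotes quantities of the form $\exp(KrR^2)$, where $K$ depends only on $m$ and $\sigma$. Put $\varepsilon=\exp(-K_1rR^2)$, with $K_1$ to be chosen. Take $e_t=\sum_ja_j(t)b_j$ such that
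$$\sup_{t\le\tau}\mathbb E|F_t(U)-\exp(-e_t(U))|\le\varepsilon .$$

*Step 1: choice of a basis.* The vectors $a(t)\in\mathbb R^r$ form a bounded set. Let $k\le r$ be the dimension of their span. Choose $t_1,\dots,t_k$ so that the absolute determinant of $a(t_1),\dots,a(t_k)$ in this span is at least half its supremum. By Cramer's rule, for each $t$,
$$e_t=\sum_{j=1}^k\alpha_je_{t_j},\qquad|\alpha_j|\le2.$$
Fix $t$, and put
$$\psi=\Lambda_t-\sum_j\alpha_j\Lambda_{t_j}=(\Lambda_t-e_t)-\sum_j\alpha_j(\Lambda_{t_j}-e_{t_j}),\qquad P=\prod_jF_{t_j}.$$
The function $P$ does not depend on $t$.

*Step 2: estimates on the real line.* On $[-R,R]$, the density of $U$ and all the functions $F_t$ are at least $1/A$, by (3). Since $|1-e^x|\ge\frac12\min(1,|x|)$, we get
$$\int_{-R}^R\min(1,|\Lambda_t-e_t|)\,du\le A\varepsilon,$$
and likewise at each $t_j$. By (3) and Cauchy's inequalities, $|\psi|+|\psi''|\le A$ on $[-R,R]$. Subadditivity of $\min(1,|\cdot|)$ now gives $\int_{-R}^R|\psi|\le A\varepsilon$.

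Given $u\in[-R,R]$, take a subinterval of length $\delta=\varepsilon^{1/3}$ containing $u$. An affine function of slope $\psi'(u)$ has $L^1$ norm at least $|\psi'(u)|\delta^2/4$ on it. Taylor's formula gives $|\psi'(u)|\delta^2/4\le A\varepsilon+A\delta^3$. Hence
$$|\psi'|\le A\varepsilon^{1/3}\quad\text{on }[-R,R].$$

*Step 3: passage to a disc.* The function
$$\Omega=-PF_t\psi'=PF_t'-F_t\sum_j\alpha_jF_{t_j}'\prod_{i\ne j}F_{t_i}$$
is entire. It is bounded by $A\varepsilon^{1/3}$ on $[-R,R]$, and by $A$ on $|\zeta|\le6R$.

Apply Hadamard's three circles theorem to $w\mapsto\Omega\big(R(w+1/w)/2\big)$ with radii $1$, $5$ and $10$. The first circle is mapped onto $[-R,R]$, the second onto an ellipse surrounding $|\zeta|\le2R$, and the third into $|\zeta|\le6R$. Since $\log2/\log10>3/10$, the maximum principle gives
$$|\Omega(\zeta)|\le A\varepsilon^{1/10}\qquad(|\zeta|\le2R).\tag{10}$$

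*Step 4: a circle independent of $t$.* We use the minimum modulus theorem (Levin [10], Chapter I, Theorem 11). Let $f$ be holomorphic on $|\zeta|\le2eR'$ with $f(0)=1$, and let $0<\eta<1$. Then
$$\log|f(\zeta)|\ge-\Big(2+\log\frac{3e}{2\eta}\Big)\log\max_{|w|=2eR'}|f(w)|$$
on $|\zeta|\le R'$, outside discs whose radii sum to at most $4\eta R'$.

Take $f=P/P(0)$, $R'=2R$ and $\eta=1/32$, and note that $P(0)\ge m^r$. The diameters of the exceptional discs sum to at most $R/2$. So there is $\varrho\in[R,2R]$, independent of $t$, such that $|P|\ge1/A$ on $|\zeta|=\varrho$. On that circle, each $\log|F_{t_j}|$ is at most $2R^2$. Consequently
$$\sum_j\big|\log|F_{t_j}(\zeta)|\big|\le KrR^2\qquad(|\zeta|=\varrho).\tag{11}$$

*Step 5: no zero crosses the circle.* Start at the real point $\varrho$, and continue $Y=\exp(\sum_j\alpha_j\log F_{t_j})$ once around the circle. The $\alpha_j$ are real, so (11) gives $1/A\le|Y|\le A$ along the path. At the starting point, (3) gives $F_t/Y\ge1/A$. Along the path, (10) gives
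$$|(F_t/Y)'|=\frac{|\Omega|}{|PY|}\le A\varepsilon^{1/10}.$$
The path has length at most $4\pi R$. Thus $|F_t/Y|\ge1/A-A\varepsilon^{1/10}$ on it, and this is positive once $K_1$ is large enough in terms of $m$ and $\sigma$.

Hence no $F_t$ with $t\le\tau$ vanishes on $|\zeta|=\varrho$. By the argument principle, the number of zeros inside is constant in $t$. It is zero because $F_0\equiv1$. ∎

**Proof of Lemma 3.7.** The function $\log F_t=\sum_kc_k\zeta^k$ is holomorphic on $|\zeta|\le R$. Its real part is at most $R^2/2$ there, and $\log m\le c_0\le0$. The Borel–Carathéodory coefficient inequality gives
$$|c_k|\le2\big(R^2/2+\log(1/m)\big)R^{-k}\le KR^{2-k}\qquad(k\ge1).$$
Let $q(u)=-(c_0+c_1u+c_2u^2)$. For $|u|\le R/2$, summing the series gives $|\Lambda_t(u)-q(u)|\le K|u|^3/R$.

For $|u|>R/2$, both $|q(u)|$ and, by (3), $\Lambda_t(u)$ are at most $Ku^2\le2K|u|^3/R$. So the same bound holds on all of $\mathbb R$. Taking $L^2$ norms gives $D\le K(\mathbb EU^6)^{1/2}/R$. ∎

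**Proof of Lemma 3.9.** We invert the Gaussian convolution by a contour integral, and check positivity at a saddle point. For $|w|\le R$,
$$b(w)\ge b_0+w^2/12,\qquad|b'(w)|\le3|w|/8,\qquad0\le b''(w)\le1/2.$$
Let $t\in[0,1]$, $y\in\mathbb R$ and $\zeta=w+iv$. Put $E=(w-y)^2/2-tb(w)$ and $\kappa=1-tb''(w)\in[\frac12,1]$. We have the exact expansion
$$\frac{(\zeta-y)^2}{2}-tb(\zeta)=E+iv\big(w-y-tb'(w)\big)-\frac{\kappa v^2}{2}+\frac{itv^3}{24R}.\tag{12}$$
For a real polynomial $p$, define
$$I_t[p](y)=\frac1{\sqrt{2\pi}}\int_{\mathbb R}p(\zeta)\exp\Big(\frac{(\zeta-y)^2}{2}-tb(\zeta)\Big)\,dv.$$
By (12), the integral converges and is real. By Cauchy's theorem it does not depend on $w\in[-R,R]$. Moreover, $\partial_tI_t[1]=-I_t[b]$, and the choice $w=y$ shows that $I_0[1](y)=1$ for $|y|\le R$.

*Positivity.* Let $|y|\le R/2$. By the bound on $b'$ and the intermediate value theorem, some $w\in[-R,R]$ satisfies $w-tb'(w)=y$. With this $w$, and $R$ large,
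$$I_t[1](y)=\frac{e^E}{\sqrt{2\pi}}\int e^{-\kappa v^2/2}\cos\frac{tv^3}{24R}\,dv\ge\frac{e^E}{2}.$$
Also $|b(\zeta)-b(w)|\le(1+|w|)(1+|v|)^3$. Therefore
$$I_t[b](y)\ge e^E\Big(\frac{b_0}{2}+\frac{w^2}{24}-K(1+|w|)\Big),$$
where $K$ depends neither on $b_0$ nor on $R$. Fix $b_0$ so large that the bracket is positive for all $w$.

Put $G_t(y)=I_t[1](y)$ for $|y|\le R/2$, and $G_t(y)=e^{-t}$ otherwise. For each $y$, this is a positive decreasing function of $t\in[0,1]$ with $G_0(y)=1$. It thus defines a conditional law, whose density on $[0,1]$ is $I_t[b](y)$ or $e^{-t}$ respectively.

*Convolution.* For $|u|\le R$, the choice $w=u$ gives
$$I_t[b](y)\,\gamma(y-u)=\frac1{2\pi}\int e^{-iv(y-u)}\,e^{-v^2/2}b(u+iv)e^{-tb(u+iv)}\,dv.$$
The function of $v$ that multiplies $e^{-iv(y-u)}$ is a Schwartz function. Fourier inversion yields
$$\int I_t[b](y)\,\gamma(y-u)\,dy=b(u)e^{-tb(u)}.\tag{13}$$

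*Truncation.* Taking $w$ to be the point of $[-R,R]$ nearest to $y$ gives
$$|I_t[b](y)|\le KR^2\exp\big((|y|-R)_+^2/2\big).$$
By (13), for $|u|\le R/4$ the left side of (6) is at most
$$\int_{|y|>R/2}\big(1+|I_t[b](y)|\big)\gamma(y-u)\,dy\le KR^2\int_{R/2}^\infty\exp\frac{(y-R)_+^2-(y-R/4)^2}{2}\,dy.$$
The last exponent equals $-R^2/32$ at $y=R/2$, and its derivative is at most $-R/4$ from there on. This proves (6). ∎

**Proof of Lemma 4.2.** By (A1), $\mathcal G$ contains an orthonormal sequence $(\xi_n)$ orthogonal to $\xi$. Choose $\theta_n$ so that $U_{\theta_n}$ has variance one and is within $1/n$ of $\rho\xi+\sqrt{1-\rho^2}\,\xi_n$ in $L^2$.

First let $Y=\exp(\eta-\mathbb E\eta^2/2)$ with $\eta\in\mathcal G$. Put $c=\mathbb E(\eta\xi)$ and $c_n=\mathbb E(\eta U_{\theta_n})$. Bessel's inequality gives $c_n\to\rho c$. The two sides of (7) are
$$\exp(c_nu-c_n^2/2)\qquad\text{and}\qquad\exp(\rho cu-\rho^2c^2/2),$$
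so (7) holds for this $Y$. Both sides of (7) are linear contractions from $L^2(Z)$ to $L^2(\gamma)$, and these variables $Y$ span a dense subspace. The general case follows. ∎

**Proof of Proposition 4.3.** The case $d=1$ is immediate, so let $d\ge2$. For a smooth even function $g$ supported in $[-1,1]$, let $\mathcal Ag$ be the inverse Fourier transform on $\mathbb R^d$ of $\omega\mapsto\hat g(|\omega|)$. It is a real radial Schwartz function, and $\sup|\mathcal Ag|\le K\|g\|_{C^{d+1}}$. By the Fourier slice formula, its integral over $\{\langle z,\theta\rangle=u\}$ is $g(u)$ for every unit vector $\theta$.

The support theorem (Helgason [7], Chapter I, Theorem 2.6) states that a rapidly decreasing continuous function vanishes outside a ball if its integrals over all hyperplanes missing that ball vanish. So $\mathcal Ag$ is supported in the unit ball.

Take $g_t=\gamma\cdot(e^{-t\varepsilon k}-1)$, let $\gamma_d$ be the density of $Z$, and put
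$$S(t\mid z)=e^{-t}\Big(1+\frac{\mathcal Ag_t(z)}{\gamma_d(z)}\Big).$$
The ratio and its $t$-derivative are $O(\varepsilon)$ uniformly on $[0,\tau]\times\mathbb R^d$. For small $\varepsilon$, the function $S(\cdot\mid z)$ is therefore positive and decreasing on $[0,\tau]$, with $S(0\mid z)=1$. For a lifetime with this conditional survival function, integration over hyperplanes gives $S_\theta(t,u)=e^{-t(1+\varepsilon k(u))}$. ∎

**Proof of Lemma 4.5.** Let $k$ be the constant, and suppose $k\ne0$. Then neither derivative changes sign. Replacing $x$ by $-x$ if necessary, assume that $W$ is increasing. Since $\log W\le0$,
$$\delta(x)=\log W(2x)-\log W(x)\longrightarrow0\qquad(x\to+\infty).$$
The Cauchy–Schwarz inequality on $[x,2x]$ gives
$$|k|x^2\le\delta(x)\,|\log B(2x)-\log B(x)|=o(x^2),$$
a contradiction. So $k=0$. By analyticity, one of the two derivatives vanishes identically. ∎
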